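# Does contractivity limit the expressive power of the RML trace calculus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runtime verification checks the events produced by a running system against a specification. RML is a specification language for this purpose, based on a deterministic trace calculus. Its compiler admits only contractive terms, a condition that generalizes the absence of left recursion. Ancona, Ferrando and Mascardi left open whether this restriction costs the calculus any expressive power. We prove that it does. We give a term over 34 plain events, that is, events whose matching binds no variables, such that every contractive term either rejects a run that it allows or lets some violation continue forever. We also locate the loss. For variable-free terms over a finite alphabet, contractivity costs nothing on finite traces, nothing in the absence of shuffle, and nothing if two event types that bind a Boolean variable may be added.

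## 1 Introduction

In runtime verification, a monitor reads the events generated by a system and reports when they violate a specification. RML [2] obtains its monitors from a trace calculus with recursion, union, intersection, concatenation and shuffle. Choices are resolved in favor of the left operand, so the monitors are deterministic.

Recursion can make the search for a transition loop, as in Ω = Ω ∨ Ω. A monitor could detect such a loop and treat the event as a violation. The RML compiler instead rules loops out by requiring terms to be *contractive*. The study of compositionality by Ancona, Ferrando and Mascardi [1] makes the same assumption. Their paper closes by asking whether anything is lost, and reports that they found no term without a contractive equivalent.

Experience with grammars suggests that nothing is lost, since left recursion can be removed from every context-free grammar [8]. We show that the corresponding statement fails for the trace calculus.

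The calculus is parametric in its event types, and the answer depends on them. Our main result, Theorem 4.7, concerns plain events. It gives a term t★ with a single occurrence of Ω and the following property. If a contractive monitor allows every run that t★ allows, then there is a violation that it never reports, however long the system repeats the offending event. Thus contractivity cannot be recovered even by allowing arbitrarily late verdicts.

Theorem 4.8 shows that, for variable-free terms, such an example needs both infinite traces and shuffle. It also shows that the assumption on events cannot simply be dropped.

The term t★ reports a violation when three components, all reading the same events, object together. The difficulty in the lower bound is that a contractive term can create unboundedly many new components, and can pass information to them by withholding events. We feed it a random trace on which such transfers almost always lose information. Tests inserted in this trace then force it to discard parts of its state, until it can no longer distinguish the histories that t★ distinguishes.

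Section 2 collects the probabilistic tools, and Section 3 recalls the calculus. Section 4 constructs t★ and proves the two theorems. Section 5 discusses related work, and Section 6 concludes.

## 2 Technical background

**Words:** Let Γ be an alphabet of 34 letters, one of which is a. A *change* in a word is a pair of adjacent distinct letters. A finite or infinite word is *balanced* if, in each prefix, at most half of the letters are a.

**Noise:** Let 0 < δ ≤ 1/2, β = 1−δ and α = δ/33. The *δ-noise* is the following random infinite word. Its first letter is uniform. Each letter is followed by itself with probability β, and by each other letter with probability α. The noise begins with a given nonempty word v having j changes with probability

μ(v) = (α/β)^j · β^(|v|−1) / 34.

Almost surely every finite word occurs infinitely often, and we ignore the exceptions.

The maximal ergodic theorem [12] states that a stationary sequence of nonnegative variables satisfies Pr(sup_n (X₁+…+Xₙ)/n > λ) ≤ E(X₁)/λ for λ > 0. Applied to the indicator of a with λ = 1/2, it shows that the noise is balanced with probability at least 16/17.

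For p ≥ 1, the *p-head* of the noise is its shortest prefix with p changes, and the rest is the *tail*. No p-head is a prefix of another. The law of the tail depends only on the last letter of the head.

**Guessing:** For a partial function f on a discrete probability space, let

guess(f) = sup { Pr(X) : f is defined and injective on X }.

Restricting f, or applying a function to its values, cannot increase this quantity.

**Proposition 2.1.** Σ_v max { μ(h) : h is a p-head with subsequence v } ≤ 3/δ, where v ranges over the subsequences of p-heads.

*Proof.* The empty word contributes at most 1. A nonempty subsequence v of h has j ≤ p changes and is no longer than h, so μ(h) ≤ 2^(j−p) μ(v). The sum of μ(v) over all words with j changes is the expected length of a run of equal letters, which is 1/δ. The total is at most 1 + 2/δ. ∎

**Skipping:** A deterministic automaton, possibly with infinitely many states, *reads* a word by consuming the letters for which it has a transition and skipping the others.

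**Proposition 2.2.** Let f(h) be the word consumed by a fixed automaton, defined on the p-heads h in which it skips some letter other than the last. Then guess(f) ≤ δ.

*Proof.* Write h = u d^i v, where the first displayed d is the first skipped letter and v does not begin with d. The word v is nonempty because h ends with a change. Varying i ≥ 1 gives a class of p-heads with the same value of f and with probabilities proportional to β^i. These classes partition the domain of f, and each head has at most a fraction δ of the probability of its class. ∎

Write the input as r₁u₁r₂u₂…, where the u_j are the consumed letters and the r_j are the skipped words. Call j *open* if the state after u₁…u_(j−1) lacks a transition for some letter. Group consecutive factors r_j u_j into *segments*, closing a segment as soon as it has 35 open indices.

In each segment there are two open indices i < j whose states lack a transition for the same letter d. Choose i, j and d by a fixed rule depending only on the consumed letters. The segment is *ambiguous* if (r_i, r_j) is (dd, d) or (d, dd) and its other skipped words are empty.

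**Proposition 2.3.** Let an automaton, which may depend on the p′-head, read the noise after the p′-head.

1. Almost surely, if it consumes infinitely many letters and skips infinitely many, then there are infinitely many ambiguous segments.
2. Let p > p′. On the p-heads containing at least J ambiguous segments, let f return the p′-head, the word of consumed letters and the word of skipped letters. Then guess(f) ≤ 2^(−J).

*Proof.* (1) Condition on the input before a segment. The probability of completing the segment with a given consumed word is a product of one factor for each r_j u_j. The factor of an open index is at most 1. Prescribing an admissible r_j of length at most 2 replaces it by a factor of at least α³.

Hence the segment is completed and ambiguous with at least α^105 times the probability that it is completed. It is therefore completed and unambiguous with probability at most 1 − α^105, whatever the past. So an infinite sequence of consecutive unambiguous segments has probability zero. Under the hypothesis, infinitely many segments are completed.

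(2) Exchanging (dd, d) with (d, dd) preserves the length, the number of changes, the property of being a p-head, and the value of f. Exchanges in the first J ambiguous segments partition the domain into classes of 2^J equally likely heads, and f is constant on each class. ∎

## 3 The RML trace calculus

We assume that the letters of Γ are *plain events*. This means that each has a nullary event type matching it alone, and that matching a letter against any pattern binds no variable. Other events may exist and may carry data.

On traces over Γ, a let-block has no effect, and a pattern acts as the union of the letters it matches. Erasing the blocks and replacing the patterns preserves contractivity. It therefore suffices to consider variable-free terms.

**Syntax.** Terms are defined by finite systems of possibly recursive equations over

s ::= ε, d, s ∨ s, s ∧ s, s | s, s · s  (d ∈ Γ).

The empty union is **0** = a ∧ ε. The *nullable* terms form the least set that contains ε, contains a union if it contains one operand, and contains any other binary term if it contains both operands.

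**Semantics.** On a letter d, a term may *step* to a reduct or *refuse* d. The rules of [1], which are inductive, amount to the following.

- ε refuses every letter. A letter steps to ε on itself and refuses the others.
- If s steps to s′, then s ∨ t steps to s′. If s refuses, then s ∨ t does what t does.
- s ∧ t steps to s′ ∧ t′ if both operands step. It refuses if either refuses.
- s | t steps to s′ | t if s steps, and to s | t′ if s refuses and t steps. It refuses if both refuse.
- s · t steps to s′ · t if s steps. If s refuses, then s · t does what t does when s is nullable, and refuses otherwise.

At most one outcome is derivable. If there is none, the term *diverges* on d. For example, Ω = Ω ∨ Ω diverges on every letter. We identify ε · s with s, since they behave alike.

A term *consumes* a word if it can step through all its letters. The semantics ⟦s⟧ of [1] consists of the infinite words that s consumes and the finite words that lead s to a nullable term.

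**Contractivity.** A *guard* is the right operand of a concatenation whose left operand is not nullable. A term is *contractive* if each of its cycles passes through a guard. By induction on the longest path avoiding guards, a contractive term never diverges.

Every finite partial deterministic automaton is a contractive term. Give each state q the equation q = ⋁ d · q_d, with one summand for each transition, and add the summand ε if q is accepting.

**Trees.** Let Q consist of ε and the finitely many subterms of a term. A *tree* over Q is a finite expression generated by

s ::= q, s ∧ s, s | s, s · q  (q ∈ Q).

By induction on derivations, each reduct of a member of Q can be written as a tree. We fix one tree for each such reduct. The reducts of trees are then trees.

## 4 The expressive power of contractive terms

### 4.1 The separating term

Partition Γ∖{a} into three sets Σ₁, Σ₂, Σ₃ of eleven letters each. Let Γᵢ = Γ∖Σᵢ, and let πᵢ erase the letters of Σᵢ from a word. Any two letters belong to a common Γᵢ.

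We first define a component Mᵢ that stores the letters of Γᵢ and is queried through those of Σᵢ. The letters of Σᵢ are called *up*, *down*, *next*, *reset*, and seven *probes*. Give the 23 letters d ∈ Γᵢ distinct three-element sets of probes, written code(d). We use three finite automata.

- B has two accepting states and starts in *low*. In *low* it consumes only *up*, moving to *high*. In *high* it consumes only the probes, staying there, and *down*, moving to *low*.
- K_d has only accepting states and remembers which of *up* and *down* it consumed last, initially *down*. It consumes every letter, except that after *up* it refuses the probes outside code(d).
- G consumes every letter and has two bits, *miss* and *hit*, initially clear. A probe sets *miss*. The letter *next* sets *hit* if *miss* is clear, and then clears *miss*. The letter *reset* clears both bits, and other letters do nothing. G accepts when *hit* is set.

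Put

D = ε ∨ ⋁_(d∈Γᵢ) d · (K_d ∧ (B | D)),  Mᵢ = D | G,  M = M₁ ∧ M₂ ∧ M₃.

The term M is contractive and consumes every word.

**Lemma 4.1.** Consuming a does not affect whether a reduct of M is nullable. For every k ≥ 1 and all sets Sᵢ ⊆ Γᵢ^k, there is a word ρ with the following property. If each πᵢ(u) has length at least k, then M is nullable after uρ exactly when each πᵢ(u) has a prefix in Sᵢ.

*Proof.* Each d ∈ Γᵢ passes through all existing layers of D and creates a new innermost layer, labelled d. It never reaches G. All reducts of D are nullable, so the first claim follows.

Number the layers from the outside. The letter *up* raises the first low B, and *down* lowers the first high B. In every layer, K_d remembers *up* exactly when B is high. If the first high layer is labelled d, then D consumes the probes in code(d) and leaves the other probes to G. It also leaves *next* and *reset* to G.

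For j ≤ k, the word down^k up^j down^(j−1) makes layer j the first high layer. Following it by the three probes of code(d) sends a probe to G exactly when that layer is not labelled d.

Let ρᵢ begin with *reset*. For each word in Sᵢ, it then makes these k comparisons and issues *next*. Afterwards *hit* is set exactly when πᵢ(u) has a prefix in Sᵢ. Take ρ = ρ₁ρ₂ρ₃. ∎

Now define

C = ε ∨ ⋁_(d≠a) d · (C | (ε ∨ a)),  A = ε ∨ a · A,

**t★ = ((M ∧ C) · Ω) | A.**

The term C is a counter and is always nullable. Letters other than a increment it. It consumes a, and decrements, exactly when its value is positive.

When a arrives and the counter is zero, M ∧ C refuses. If M is not nullable at that point, A consumes the letter. If M is nullable, Ω is consulted and t★ has no step.

For a word u consumed by t★, the *record* rec(u) is the subsequence consumed by M ∧ C. Call u *bad* if M is nullable after rec(u). We will use two facts:

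- t★ consumes u a^ω exactly when u is not bad;
- after u, it consumes every balanced word and records all of it.

### 4.2 Following a contractive term

Until Theorem 4.7 is proved, fix a contractive term T that consumes every finite word consumed by t★. Trees are taken over the set Q of T. A term is *mortal* if it does not consume a^ω. Its *lifetime* is then the largest n for which it consumes aⁿ. Consuming a does not affect mortality.

**Lemma 4.2.** For trees, the following hold:

- if s ∧ t is mortal, then s or t is mortal;
- if s | t is mortal, then both s and t are mortal;
- if s · q is mortal, then s is mortal.

Moreover, define the *weight* of a tree by giving leaves weight 1, taking the maximum at ∧, and taking the sum at | and ·. There is c ≥ 1 such that a step increases the weight by at most c, and a mortal tree has lifetime at most c times its weight.

*Proof.* Allow infinite lifetimes. The lifetime of s ∧ t is the minimum of the two lifetimes. That of s | t is their sum, because s refuses a when it cannot step; this uses contractivity. That of s · q is the lifetime of s, possibly plus that of q. Choose c to bound the weights of the fixed reducts and the finite lifetimes in Q. Both estimates follow by induction on the tree. ∎

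**Frames:** Fix a set 𝒦 of more than 1200|Q| words of equal length that do not contain a. Call them *keys*. The *frame* of a key is the tree reached by T after that key. Let m bound the number of nodes in a frame.

We keep the frame fixed while T consumes further letters. A node *sees* a letter if its subtree takes part in the step. The *state* of a node is the reduct of its subtree by the letters it has seen. The root sees every letter. A letter seen by an intersection is seen by both children, and a letter seen by a shuffle or a concatenation is seen by exactly one.

A concatenation *switches* when its right child first sees a letter. From then on its state is that of the right child, and all nodes of its left subtree are *dead*. A node is *active* if it is neither dead nor the right child of an unswitched concatenation.

The *rivals* of a node ν are the nodes that hang off the path from the root to ν at shuffles. They are left or right rivals according to their side. If ν is active after a step, then exactly one of ν and its rivals saw the letter. Whenever ν sees a letter, all its left rivals refuse it.

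After a word u, counted from the beginning of the key, every mortal node has lifetime at most c²(|u|+1). Call a block aⁿ following u *long* if n > mc²(|u|+1).

**Lemma 4.3.**

1. If an active node and all its rivals are mortal, and T consumes a long block, then the node dies during the block.
2. If the root is mortal after a step, then some leaf saw the letter of that step and has only mortal nodes on its path and among its rivals.

*Proof.* (1) Otherwise at most m mortal nodes would together see the whole block.

(2) Descend from the root using Lemma 4.2. At an intersection choose a mortal child. Elsewhere choose the child that saw the letter. ∎

Now fix p′ < p and J. Suppose that, after a word u beginning with a key, T consumes hy, where h is a p-head and y is finite or infinite.

- A shuffle node is *mixed* in h if it sees every letter of h after the p′-head, and that part of h contains at least J ambiguous segments for its left child.
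- An *end* of (h, y) is a leaf or a mixed node that sees the last letter of h and all of y.
- The pair (h, y) is *calm* after u if hy is balanced, y contains every letter, and every leaf that sees a letter of y is an end or lies below an end.

If (h, y) is calm, so is (h, w) for every prefix w of y that contains every letter.

**Lemma 4.4.** Fix δ, J and finitely many words u that begin with keys and are consumed by t★. There are p′ < p such that, with probability at least 3/4, the p-head and tail of δ-noise are calm after every u.

*Proof.* The noise is balanced with probability at least 16/17, and T then consumes it after each u. Call a node *full* if it misses only finitely many letters of the noise. Choose p′ so that, outside an event of probability at most 1/100, no full node misses a letter after the p′-head.

Both children of a full intersection are full. A full concatenation has a full child. If a full shuffle has no full child, then both children see infinitely many letters. By Proposition 2.3(1), all such shuffles are mixed for large p, outside a further event of probability at most 1/100.

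Follow the path to a leaf that sees a letter of the tail. At a full shuffle or concatenation that is not mixed, one child is full and the other sees nothing of the tail. So the path stays among full nodes until it meets a mixed node or a leaf, and that node is an end. ∎

### 4.3 Random experiments

An *experiment* is a word

κ h₀ w₀ a^(n₀) h₁ w₁ a^(n₁) h₂ w₂ a^(n₂) …,

where κ is a key, h₀ is a head and n₀ = 0. Its *seed* is x = κh₀. Round r consists of the head h_r, the word w_r and the block a^(n_r). The round is calm if (h_r, w_r) is calm, and its ends are the ends of that pair.

For a fixed seed, the remainder is generated at random.

- The word w₀ consists of the first N₀ letters of a tail of (1/2)-noise following h₀.
- Each round r ≥ 1 uses an independent δ-noise. Its p_r-head is h_r. The word w_r is the shortest prefix of its tail that has length at least N_r and ends with a word ρ_r.

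The parameters p′_r, p_r, ρ_r, N_r and n_r are constants to be chosen later. Mixed nodes are defined with a threshold J₀ in round 0, and with a threshold J afterwards. We will ensure that

(1)  2^(−J) ≤ δ, and β^(N_r) · (n_r+1) · 3/δ ≤ δ for all r.

A node ν is *fresh* in round r ≥ 1 if one of the following holds.

- (F1) It is mixed in h_r.
- (F2) It is the left child of a shuffle and sees the last letter of h_r. Its sibling sees some letter of h_r, and no other right rival of ν does.
- (F3) It is a leaf that sees no letter of w_(r−1).

A node is *blurred* at round r if it is fresh in some round j ≤ r and sees every letter between the end of h_j and the end of h_r. It is *original* at round r if it is a leaf or is mixed in h₀, and it sees every letter between the end of h₀ and the end of h_r.

The next two lemmas show that a blurred node cannot identify the experiment, and that every rejection passes through a blurred or an original node.

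**Lemma 4.5.** Fix a seed x and a node ν, and let z be the random word w₀h₁…h_r. Let f(z) be the state of ν after xz, defined when T consumes xz and ν is blurred at round r. Then guess(f) ≤ 102rδ.

*Proof.* First consider the state at the end of h_j of a node that is fresh in round j. We show that each of the three cases has guess at most δ.

For (F1), condition on everything before h_j and apply Proposition 2.3(2).

For (F2), condition in the same way. Let s₁, …, s_l be the states of the left rivals, from the root downwards, and let s be the state of ν. Each letter of h_j is seen by the first of s₁, …, s_l, s that accepts it, and by the sibling if none does. Thus s₁ | (… | (s_l | s)) reads h_j, skipping exactly the letters seen by the sibling. The word it consumes determines the state of ν, so Proposition 2.2 applies.

For (F3), the state is determined by three things: the experiment up to h_(j−1), the number of letters seen in the following block, and the subsequence seen in h_j. Each value of w_(j−1) has conditional probability at most β^(N_(j−1)). Proposition 2.1 gives the bound β^(N_(j−1)) · (n_(j−1)+1) · 3/δ, which is at most δ by (1).

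If ν then sees everything up to the end of h_r, its state there is determined by its state after h_j and the intervening word. The law of that word depends only on the last letter of h_j. Summing over the 34 letters, the three cases and the r choices of j proves the claim. ∎

**Lemma 4.6.** Suppose that rounds 0, …, r are calm and that the blocks of rounds 1, …, r−1 are long. Let e be an end of round r whose right rivals are mortal after w_r. Then e or one of its ancestors is original or blurred at round r.

*Proof.* We use induction on r. For r = 0, the node e is original. Let r ≥ 1.

If e is mixed, it satisfies (F1). So assume that it is a leaf. If a right rival of e sees a letter of h_r, take the one nearest the root; its sibling satisfies (F2). If e sees no letter of w_(r−1), it satisfies (F3). We may therefore assume that e sees a letter of w_(r−1) and that its right rivals see nothing of h_r w_r.

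These rivals are then mortal both after and before the block of round r−1. We claim that they see nothing of that block. Suppose that one of them sees an a, and let λ be its sibling. At that moment λ and all its left rivals refuse a, so they were mortal before the block. By Lemma 4.3(1), λ dies. This is impossible, because e lies in the subtree of λ and sees letters afterwards.

Since round r−1 is calm, it has an end e′ on the path to e. The left rivals of e′ refuse every letter of w_(r−1), which contains all of Γ. Hence they never see a letter again. The right rivals of e′ are right rivals of e, and they see nothing from the start of w_(r−1) to the end of w_r. As e′ stays active, it sees every letter in that interval.

In particular, the right rivals of e′ were already mortal after w_(r−1). The induction hypothesis gives a node at or above e′ that is original or blurred at round r−1. It sees everything that e′ sees, so it keeps this property at round r. ∎

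### 4.4 Main Theorem

**Theorem 4.7.** Let the letters of Γ be plain events. If a contractive term T consumes every finite word consumed by t★, then T consumes u a^ω for some bad word u. Consequently, no contractive term has the same semantics as t★, or even the same infinite traces.

*Proof.* Every finite word consumed by t★ extends to an infinite one, by repeating a letter other than a. So the second statement follows from the first.

Suppose, for a contradiction, that T is mortal after every bad word.

**Step 1: choosing the seeds.** Choose J₀ with m·2^(−J₀) < 1/200. Apply Lemma 4.4 to the keys, with (1/2)-noise and threshold J₀. Draw a seed by taking a uniform key and an independent head. We claim:

(2) Let X be a set of seeds with probability at least 1/100. Assign to each x ∈ X a node that is a leaf or is mixed in h₀. Then two of the assigned nodes have the same state after their respective seeds.

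Suppose that the states were all different. The state of a leaf is determined by a member of Q and a subsequence of h₀. By Proposition 2.1, the seeds assigned a leaf would have probability at most 6|Q|/|𝒦| < 1/200. By Proposition 2.3(2), applied to each key and node, the other seeds would have probability at most m·2^(−J₀) < 1/200. This proves (2).

For some letter d, the probability that the head ends in d and the pair is calm after all keys exceeds 1/50. Hence, with positive probability, a tail following d is calm together with every head in some finite set of heads that end in d and have total probability above 1/100. There are only countably many finite sets of heads, so one set serves a set of tails of positive probability.

Let H consist of the seeds formed from these heads and all keys. It is finite and has probability above 1/100. There is γ₀ > 0 such that, for every sufficiently large N₀, round 0 is calm for all x ∈ H with probability at least γ₀. The seeds in H end in the same letter, so we can give them all the same random continuation.

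**Step 2: the invariant.** Set

R = m|H|,  γ_r = γ₀ / (300·m·2^(m+3))^r.

Choose δ ≤ 1/2 with 102·m·R·δ ≤ γ_R/100. Then choose J and a sufficiently large N₀ satisfying (1).

We choose the remaining parameters round by round. After round r we will have a set H_r ⊆ H and a finite set 𝒢_r of continuations w₀h₁…w_r a^(n_r), with Pr(𝒢_r) ≥ γ_r. Every g ∈ 𝒢_r will satisfy three conditions.

- (I1) For each x ∈ H_r, the term t★ consumes xg, rounds 0, …, r are calm, and the blocks of rounds 1, …, r are long.
- (I2) m·|H∖H_r| + Σ_(x∈H_r) (number of dead nodes after xg) ≥ r.
- (I3) Each seed x removed in a round j ≤ r has a node ν_x, independent of g, that is a leaf or is mixed in h₀. This node sees every letter between the end of x and the end of w_j, and it is mortal there.

At most one seed is removed in each round. Step 1 provides the case r = 0, with H₀ = H.

**Step 3: one round.** Let 1 ≤ r ≤ R and suppose that H_(r−1) is nonempty. Fix x ∈ H_(r−1), and write γ = γ_(r−1).

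Apply Lemma 4.4 to all words x′g with x′ ∈ H_(r−1) and g ∈ 𝒢_(r−1). This fixes p′_r and p_r. For a suitable letter d and bound L, the following event E has probability at least 1/50: the pair (h, y) is calm after all these words, h ends in d, and |h| ≤ L.

Let y be a random tail following d, and put

Z_y = { gh : g ∈ 𝒢_(r−1), (h, y) ∈ E }.

The expectation of Pr(Z_y) is at least γ/50. Probabilities of pairs (z, y) below refer to this product measure.

*Partners.* Call a node ν a *witness* for z ∈ Z_y if, in the run on xzy, it is blurred at round r, it sees all of y, and its rivals are mortal. These rivals do not change during y.

For fixed y and ν, group the words having witness ν by the state of ν after xz. Order each group by decreasing probability, breaking ties lexicographically. The *ν-partner* of a word is its predecessor in this order. The partner map is injective and does not decrease probability.

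By Lemma 4.5, the first members of the groups have total probability at most 102Rδ. Summing over ν loses at most γ/100. Thus the pairs (z, y) in which z ∈ Z_y has a partner for each of its witnesses have probability at least γ/100.

*Choosing a test.* Let k bound the lengths of all words x′z with x′ ∈ H_(r−1) and z in some Z_y. For a given y, the i-th *fingerprint* of x′z is the prefix of length k of πᵢ(rec(x′z)y).

None of the words x′z is a prefix of another. Two of them first differ at recorded letters, since the blocks have fixed lengths, and those two letters belong to a common Γᵢ. Hence their i-th fingerprints differ. For the same reason, if x′ ≠ x, then for some i the i-th fingerprint of x′z does not begin with πᵢ(x).

Form each Sᵢ by including every word of Γᵢ^k that begins with πᵢ(x), independently and with probability 1/2. Call z *marked* for y if all three fingerprints of xz lie in the corresponding sets. Call (z, y) *isolated* if z has a partner for every witness, z is marked, and none of its partners is marked.

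There are at most m partners. So a pair having all its partners is isolated with probability at least 2^(−m−3). By averaging, we can fix S₁, S₂, S₃ so that the isolated pairs have probability at least 3η, where η = γ/(300·2^(m+3)).

Let ρ_r be the word given by Lemma 4.1, preceded by a word containing every letter k times. Let n_r be the least integer above mc²(k+2N_r+1). Since n_r is linear in N_r, we can take N_r so large that (1) holds and Pr(|w_r| > 2N_r) ≤ η.

Discard the tails with |w_r| > 2N_r. For all remaining pairs the block is long, and Lemma 4.1 gives

(3)  x′z w_r is bad if and only if x′ = x and z is marked.

*Applying the test.* The remaining isolated pairs have probability at least 2η. For each of them, T is mortal after xz w_r. The path given by Lemma 4.3(2) contains an end of (h, y), because that pair is calm. This node is also an end of round r.

By Lemma 4.6, the path contains an original or blurred node ν at or above this end. The node ν sees all of y. After w_r, both ν and its rivals are mortal. There are two cases.

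*Case A: ν is original for pairs of probability at least η.* A single node ν_x serves pairs of probability at least η/m = γ_r. Remove x, and let 𝒢_r consist of the corresponding words z w_r a^(n_r).

By (3), t★ consumes these words after every remaining seed. This gives (I1), and (I3) holds by construction. The root is never dead, so removing x increases the sum in (I2).

*Case B: ν is blurred for pairs of probability at least η.* Again a single ν serves pairs of probability at least γ_r. It is a witness for each such z. Let z′ be the ν-partner of z. Keep all seeds, and let 𝒢_r consist of the words z′ w_r a^(n_r). The properties of the partner map give Pr(𝒢_r) ≥ γ_r.

Since z′ is unmarked, (3) shows that t★ consumes these words after every seed in H_r. This gives (I1), and (I3) is inherited.

The node ν has the same state after xz′ as after xz, and it sees w_r in both runs. Hence it is mortal after xz′w_r. It is active there, and its rivals are mortal because it is a witness for z′. By Lemma 4.3(1), it dies during the block. This gives (I2).

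**Step 4: the contradiction.** The sum in (I2) is less than m|H| while a seed remains. Thus all seeds have been removed by round R. Take g in the last set 𝒢_r, which has positive probability.

By (2), there are distinct seeds x and x′ whose nodes ν_x and ν_x′ have the same state after their seeds. Say that x was removed in round j and x′ in a later round. By (I3), both nodes see the same letters of g up to the end of w_j. So ν_x′ is mortal there, as ν_x is. But ν_x′ also sees the entire long block of round j, which exceeds the lifetime of any mortal node. ∎

### 4.5 When contractivity is harmless

Here the event universe is any nonempty finite alphabet with a nullary event type for each letter. Write *any* for the union of its letters.

**Theorem 4.8.** Let t be a variable-free term over this alphabet.

1. Some contractive variable-free term has the same finite traces as t.
2. If t contains no shuffle, that term can be chosen with the same semantics as t.
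3. Suppose that unary event types *zero* and *one* are available which match every letter, with argument 0 and 1 respectively. Then some contractive term with a single let-variable has the same semantics as t.

*Proof.* For each member q of the set Q of t, define [q] as the union of:

- ε, if q is nullable;
- d · [s], for each step of q on d to a tree s;
- d · **0**, for each d on which q diverges.

Here [s] replaces each leaf q of s by [q]. All recursion is guarded, so these terms are contractive.

Call a term *doomed* if a non-nullable term that refuses every letter can be reached from its root through intersections, shuffles and left operands of concatenations. A doomed term is not nullable, and all its reducts are doomed.

Induction on a tree s shows that [s] has the same nullability as s, refuses when s refuses, and steps to [s′] when s steps to s′. It also shows that [s] steps to a doomed term when s diverges. For this last point:

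- An intersection diverges when neither operand refuses and at least one diverges.
- A shuffle diverges when its left operand diverges, or when that operand refuses and the right one diverges.
- A concatenation behaves likewise, with the left operand nullable in the second case.

In each case the translated term steps, and the doomed operand occurs in the required position. This proves (1). Without shuffle, a doomed term refuses every letter, which proves (2).

For (3), recall two rules of [1]. An intersection refuses when its operands bind a variable to different values. A binding made in a successful step is substituted throughout the enclosing let-block.

Replace each summand d · **0** above by (d ∧ one(v)) · **0**, and take

{let v; [t] ∧ W}, where W = ε ∨ (((zero(v) ∨ any) ∧ one(v)) · **0**) ∨ (any · W).

While v is unbound, the middle summand refuses because its bindings conflict. So W consumes every letter, binds nothing and remains nullable.

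If t diverges, [t] becomes doomed and binds v to 1. On the next letter zero(1) refuses, so the middle summand steps, and its reduct refuses everything. No finite or infinite trace passing through the divergence is accepted. All other traces are treated as in t. ∎

## 5 Related Work

**Trace expressions:** The closest work is [1], which supplies the calculus, the definition of contractivity and the question answered here. We use its transition system and its trace semantics, but not its compositionality theorem. Contractivity is also assumed in earlier work on trace expressions [3] and in their recent probabilistic extension [4]. We know of no previous separation of contractive from unrestricted terms.

**Grammars:** The equations in the proof of Theorem 4.8 follow the idea of Greibach normal form [8]. For recognition schemes with ordered choice, the predecessors of parsing expression grammars [7], Birman and Ullman [6] studied how looping can be reduced to ordinary failure. In the trace calculus, a shuffle can absorb a refusal and later resume the operand that refused, whereas it cannot absorb a divergence. Theorem 4.7 shows that this difference survives every translation over plain events.

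**Process algebra:** Unguarded recursion can produce infinitely branching processes, which guardedness excludes; see, for example, [5]. That distinction is unavailable here, since every term is deterministic and terms are compared only by their traces.

**Proof techniques:** The quantity guess(f) is the posterior vulnerability used in quantitative information flow [10]. Counting the subsequences seen by a node is in the spirit of the incompressibility method [9]. Randomly marking a word but none of its partners is an elementary form of isolation [11].

## 6 Conclusion

Over plain events, contractivity strictly reduces the expressive power of the RML trace calculus. One occurrence of Ω suffices to define a safety property that no contractive term defines. Divergence acts as a failure that a shuffle cannot absorb, and the other operators cannot reproduce it. For variable-free terms over a finite alphabet, the loss disappears on finite traces, without shuffle, or when suitable event types let a variable carry the failure to the top of the term.

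We have not tried to minimize the alphabet. We also leave open which event types with data make every term equivalent to a contractive one, including terms that themselves use variables.
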